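\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{\left\|#1\right\|_{[p]}}

\title{A trimmed Kalman filter approach to output-feedback stochastic MPC
with fast-sampled, finite-variance sensor noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the noise distribution is unknown, output-feedback stochastic Model Predictive Control (MPC) tightens each constraint by a standard deviation times the Chebyshev--Cantelli factor, about $p^{-1/2}$ at risk $p$. We show that this price need not be paid on the sensor noise, provided that this noise is a martingale difference sequence with bounded conditional covariance and that an explicit fast-sampling condition holds. A Kalman-type observer with a nonlinear trimming correction reduces the factor to order $\sqrt{\log(1/p)}$. It needs no symmetry and no higher moments, and the plant may be unstable. For $p\le0.03$ and white process noise, the smallest steady-state margin of any causal estimator is then given, within an absolute constant, by the Riccati equation with process and sensor covariances $W/p$ and $2\log(8/p)V$. Linear observers are governed instead by $W/p$ and $V/p$. The observer is embedded in a recursively feasible MPC scheme that meets the state and input chance constraints in closed loop. For the steady-state mean square over events of probability at least $p\le0.03$, this scheme is minimax optimal among all causal output-feedback laws, up to a factor depending only on the numbers of states and inputs.
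\end{abstract}

\section{Introduction}

Analytic approaches to stochastic MPC replace each chance constraint by a tightened constraint on a nominal trajectory. In the output-feedback scheme of Farina, Giulioni, Magni and Scattolini \cite{FGMS}, the tightening is a standard deviation multiplied by a function of the admitted risk $p$. For Gaussian noise this function grows like $\sqrt{2\log(1/p)}$. If only the covariances are known, it is the Cantelli factor $f(p)=\sqrt{(1-p)/p}$, which is ten times larger at $p=10^{-3}$. To contain the resulting margins, \cite{FGMS} optimizes the gains of a linear observer and of a linear feedback. This raises a basic question: how much of the margin is imposed by the lack of knowledge of the distribution, and how much by the structure of the regulator?

Two classes of results bear on this question. In the first, the observer or the error feedback is linear. Closed-loop guarantees were obtained in \cite{HZ,HWZ}, and extended, for Gaussian noise, to Kalman filtering \cite{Munt} and to gains optimized online \cite{Bartos}. Moment-based constraints are treated in \cite{VanParys}, and tightening for heavy-tailed disturbances in \cite{Ye}. For expected quadratic costs, affine laws are minimax optimal in broad ambiguity models \cite{Task}. That result does not concern small violation probabilities.

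The second class uses nonlinear estimators. Saturating the innovation of a Kalman filter is an old remedy against outliers \cite{MM,AZ}. However, when the plant is unstable, a bounded correction cannot recover from a large error. Guarantees for Gaussian systems with a fraction of corrupted measurements are given in \cite{CKMY}. In the static problem of estimating a mean, Catoni \cite{Catoni} showed that a finite variance suffices for confidence intervals of Gaussian length; see also \cite{LM,LV}. The estimator of Lee and Valiant \cite{LV} corrects the sample mean by discounting about $\log(1/p)$ samples far from a preliminary estimate, and is the closest ancestor of our construction. We are not aware of a counterpart of these bounds for filtering or feedback control.

In this paper such a counterpart is developed. The process noise need only be white. The sensor noise must be a martingale difference sequence with bounded conditional covariance, for instance an independent sequence. We also require that the observer averages enough measurements (Assumption~\ref{as:fast}); some condition of this kind is necessary. Let $g=\sqrt{2\log(8/p)}$. The results, with $p\le0.03$ in the lower bounds, are the following.
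\begin{itemize}
\item[-] A trimmed observer attains the estimation margin given by the Riccati equation with covariances $(W/p,\,g^2V)$. No causal estimator does better by more than an absolute constant. For linear observers the corresponding pair is $(W/p,\,V/p)$ (Theorems~\ref{th:obs} and~\ref{th:low}).
\item[-] If the process noise is Gaussian and independent of the sensor noise, the Gaussian confidence interval of the Kalman filter is recovered. The loss factor tends to one for small risk and fast sampling (Corollary~\ref{co:gauss}).
\item[-] An MPC scheme based on this observer and on an LQ gain satisfies the chance constraints in closed loop (Theorem~\ref{th:mpc}). For the mean square on rare events it is optimal among all causal laws, up to a factor that depends only on the plant dimensions (Theorem~\ref{th:sep}). No stability or minimum-phase property of the plant is needed.
\end{itemize}
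The main device is a version of Catoni's correction that is Lipschitz in the Euclidean norm, with constant $2g$ whatever the number of terms. The observer can therefore use its own past predictions as preliminary estimates, and a small-gain argument shows that its error stays bounded in mean square.

Section~\ref{sec:ps} introduces the problem, the regulator and the estimation bounds. Section~\ref{sec:mpc} contains the MPC algorithm and its properties. Implementation is discussed in Section~\ref{sec:impl}, examples in Section~\ref{sec:ex}, and open points in Section~\ref{sec:con}. The proofs of the numbered results are collected in the Appendix.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $|x|_X^2=x^TXx$, and $\mathcal N$ for the standard Gaussian distribution function. The \emph{tail norm} of a random vector $Z$ is
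\[
\tn{Z}=\sup\left\{\E\{|Z|^2\mid\mathcal A\}^{1/2}:\ \Pp\{\mathcal A\}\ge p\right\}.
\]
On an atomless space its square is the conditional value-at-risk of $|Z|^2$. It is a norm, monotone in $|Z|$, and the definition gives
\begin{gather}
\E|Z|^2\le\tn{Z}^2\le\E|Z|^2/p,\qquad \Pp\{|Z|>\tn{Z}\}<p,\label{eq:n1}\\
|Z|^2\le\sum_i|Z_i|^2\quad\Longrightarrow\quad\tn{Z}^2\le\sum_i\tn{Z_i}^2.\label{eq:n2}
\end{gather}

\section{Problem statement}\label{sec:ps}

\subsection{Stochastic system and probabilistic constraints}

The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad y_t=Cx_t+v_t,\qquad t\ge0,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $y_t\in\R^{n_y}$. Matrices $W\succeq0$, $P_0\succeq0$, $V\succ0$ and the mean $\hat x_0$ of $x_0$ are given. The pair $(A,C)$ is detectable, while $(A,B)$ and $(A,FW^{1/2})$ are stabilizable. A noise distribution is called \emph{admissible} if it satisfies the following.

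\begin{assumption}\label{as:noise}
For every $t$, the vector $(x_0-\hat x_0,w_0,\dots,w_t)$ has zero mean and covariance at most $\mathrm{diag}(P_0,W,\dots,W)$. Moreover,
\[
\E\{v_t\mid v_0,\dots,v_{t-1}\}=0,\qquad \E\{v_tv_t^T\mid v_0,\dots,v_{t-1}\}\preceq V.
\]
\end{assumption}

The distribution of $v_t$ may be skewed, heavy-tailed and time-varying. For every admissible distribution and every $t\ge0$ we require
\begin{equation}\label{eq:cc}
\Pp\{b_r^Tx_t+c_r^Tu_t>h_r\}\le p_r,\qquad r=1,\dots,n_r,
\end{equation}
where $p_r\in(0,1)$. From now on
\[
p=\min_rp_r,\qquad g=\sqrt{2\log(8/p)}.
\]
An input or an estimate at time $t$ is \emph{causal} if it is a measurable function of $y_0,\dots,y_{t-1}$ and, possibly, of a random seed independent of the noise. The one-step delay matches the predictor form used in \cite{FGMS}.

\subsection{Regulator structure}

\paragraph{Linear observer.}
Let $\Pi$ be the stabilizing solution of
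\begin{equation}\label{eq:ric}
\Pi=A\Pi A^T+\frac1pFWF^T-A\Pi C^T(C\Pi C^T+g^2V)^{-1}C\Pi A^T.
\end{equation}
Denote by $P$ the usual steady-state Kalman covariance. Then $P/p$ solves \eqref{eq:ric} with $V/p$ in place of $g^2V$. Set $L=A\Pi C^T(C\Pi C^T+g^2V)^{-1}$, $A_L=A-LC$, $\Gamma_k=A_L^{k-1}L$, and
\begin{equation}\label{eq:lin}
\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t).
\end{equation}
We have $\Pi=P^w/p+g^2P^v$, where
\[
P^w=A_LP^wA_L^T+FWF^T,\qquad P^v=A_LP^vA_L^T+LVL^T.
\]

\begin{assumption}\label{as:fast}
It holds that $\varepsilon:=\sqrt{\tr(V^{-1}C\Pi C^T)}\le1/4$ and $P_0\preceq P^w$.
\end{assumption}

The first condition says that the margin on the predicted output is a fraction of the standard deviation of a single measurement. For a sampled continuous-time plant with fixed noise intensities and fixed $p$, $\varepsilon^2$ is of the order of the sampling period. The second condition only removes a transient, and is dropped in Section~\ref{sec:init}. We put
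\[
\rho=\frac{1+2\varepsilon}{1-2\varepsilon}\in[1,3].
\]

\paragraph{Trimming correction.}
Let $\phi$ be the convex function that vanishes on $(-\infty,0]$ and has derivative $\phi'(a)=\min\{a^2/2,1\}$ for $a\ge0$. For a finite real sequence $\zeta=(\zeta_s)$ and a scale $\sigma>0$, define
\begin{equation}\label{eq:trim}
M(\zeta)=\min_{\mu\ge0}\Big\{2g^2\mu+\sum_s\phi(\zeta_s-\mu)\Big\},\qquad
\T_\sigma(\zeta)=\frac\sigma g\left[M\Big(\frac g\sigma\zeta\Big)-M\Big(-\frac g\sigma\zeta\Big)\right],
\end{equation}
and let $\T_0=0$. The number $\T_\sigma(\zeta)$ is the part of $\sum_s\zeta_s$ attributed to outliers. With $\mu$ fixed at zero, subtracting it gives the soft truncation of Catoni and Giulini \cite{CG}. The minimization over $\mu$ limits the total weight that can be discarded to $2g^2$ on each side.

\begin{lemma}\label{le:trim}
I) For sequences of equal length, $|\T_\sigma(\zeta)-\T_\sigma(\zeta')|\le2g\,|\zeta-\zeta'|$.

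II) Let $(\zeta_s)$ be a martingale difference sequence whose conditional variances are bounded by constants $\sigma_s^2$. Let $G$ be zero or an independent centered Gaussian variable. If $\E G^2+\sum_s\sigma_s^2\le\sigma^2$, then
\[
\Big\|G+\sum_s\zeta_s-\T_\sigma(\zeta)\Big\|_{[p]}\le g\sigma.
\]
\end{lemma}

Let $\gamma_i^T$ be the rows of $V^{-1/2}C$, and let $\sigma(b)=\sqrt{b^TP^vb}$. The \emph{trimmed estimate} $\hat s_t(b)$ of $b^Tx_t$ and the residual $\eta_t$ are defined recursively by
\begin{subequations}\label{eq:obs}
\begin{align}
\hat s_t(b)&=b^T\hat x_t-\T_{\sigma(b)}\big((b^T\Gamma_{t-s}\eta_s)_{0\le s<t}\big),\label{eq:obsa}\\
\eta_t&=y_t-V^{1/2}\big(\hat s_t(\gamma_i)\big)_{i=1,\dots,n_y}.
\end{align}
\end{subequations}
Note that $\hat s_t(b)$ is not linear in $b$: each quantity of interest has its own correction.

\paragraph{Control law.}
Choose a performance output $z_t=C_zx_t+D_zu_t$, where $[C_z\ D_z]$ has full column rank. Let $X$ and $K$ be the Riccati matrix and the stabilizing gain of the LQ problem with stage cost $|z_t|^2$. With $A_K=A-BK$, $C_K=C_z-D_zK$ and $S=D_z^TD_z+B^TXB$, they satisfy
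\begin{equation}\label{eq:lq}
X=A_K^TXA_K+C_K^TC_K,\qquad B^TXA_K+D_z^TC_K=0.
\end{equation}
Let $k_i^T$ be the rows of $S^{1/2}K$. The input is
\begin{equation}\label{eq:law}
u_t=\bar u_t+K\bar x_t-S^{-1/2}\big(\hat s_t(k_i)\big)_{i=1,\dots,m},\qquad
\bar x_{t+1}=A\bar x_t+B\bar u_t,\quad\bar x_0=\hat x_0.
\end{equation}
Without the correction this is $u_t=\bar u_t-K(\hat x_t-\bar x_t)$, as in \cite{FGMS}.

\subsection{Estimation margins}

\begin{theorem}\label{th:obs}
Under Assumptions~\ref{as:noise} and~\ref{as:fast}, for any inputs, any $b\in\R^n$ and all $t\ge0$,
\begin{equation}\label{eq:delta}
\tn{b^Tx_t-\hat s_t(b)}\le\delta(b):=\sqrt{b^TP^wb/p}+\rho g\sqrt{b^TP^vb}\le\rho\sqrt{2\,b^T\Pi b}.
\end{equation}
In particular, $\Pp\{|b^Tx_t-\hat s_t(b)|>\delta(b)\}\le p$ and the error is mean-square bounded.
\end{theorem}

We say that a causal estimator of $b^Tx_t$ has \emph{margin} $\tau$ if, from some time on, its error exceeds $\tau$ in absolute value with probability at most $p$ under every admissible distribution. The estimator is \emph{affine} if its error is an affine function of the noises. This is the case for \eqref{eq:lin} with any deterministic sequence of gains.

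\begin{theorem}\label{th:low}
Let $p\le0.03$ and let the inputs be causal. Any margin $\tau$ of a causal estimator of $b^Tx_t$ satisfies
\[
\tau\ge\tfrac14\sqrt{b^T\Pi b}.
\]
If the estimator is affine, then also $\tau\ge\sqrt{b^TPb/(3p)}$.
\end{theorem}

Under Assumption~\ref{as:fast}, the trimmed observer is thus minimax within the factor $4\sqrt2\rho<17$, for every plant and direction. Since a constant is an estimator, the first bound also applies to the half-width of any interval in which a causal law keeps $b^Tx_t$ with probability $1-p$.

The first bound uses Gaussian sensor noise only. Knowing that the sensor noise is Gaussian would therefore gain at most a constant. For Gaussian process noise even this constant disappears.

\begin{corollary}\label{co:gauss}
Restrict Assumption~\ref{as:noise} to the case where $x_0,w_0,w_1,\dots$ are jointly Gaussian and independent of $v$. Replace $1/p$ by $g^2$ in \eqref{eq:ric}, so that $L$ is the Kalman gain and $\Pi=g^2P$, and use $\sigma(b)=\sqrt{b^TPb}$ in \eqref{eq:obs}. If Assumption~\ref{as:fast} holds for these matrices, then
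\[
\tn{b^Tx_t-\hat s_t(b)}\le\rho g\sqrt{b^TPb}\qquad\text{for all }t\ge0.
\]
No causal estimator has a margin below $\mathcal N^{-1}(1-p/2)\sqrt{b^TPb}$ over this class. The ratio $\rho g/\mathcal N^{-1}(1-p/2)$ tends to one as $(p,\varepsilon)\to0$.
\end{corollary}

\subsection{Reformulation of the probabilistic constraints}

Let $\nu_t$ be the vector of errors $k_i^Tx_t-\hat s_t(k_i)$. The deviations $\tilde x_t=x_t-\bar x_t$ and $\tilde u_t=u_t-\bar u_t$ obey
\begin{equation}\label{eq:dev}
\tilde x_{t+1}=A_K\tilde x_t+BS^{-1/2}\nu_t+Fw_t,\qquad\tilde u_t=-K\tilde x_t+S^{-1/2}\nu_t.
\end{equation}
As in output-feedback tube MPC \cite{Mayne}, the estimation error acts as a disturbance on a state-feedback loop. Put $\beta_r=b_r-K^Tc_r$ and
\[
\theta_{r,0}=S^{-1/2}c_r,\qquad\theta_{r,j}=S^{-1/2}B^T(A_K^T)^{j-1}\beta_r\quad(j\ge1).
\]
With $\Sigma_0=P_0$ and $\Sigma_{t+1}=A_K\Sigma_tA_K^T+FWF^T$, define
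\begin{equation}\label{eq:Delta}
\Delta_{r,t}=f(p_r)\sqrt{\beta_r^T\Sigma_t\beta_r}+\sum_{j\ge0}\sum_{i=1}^m|(\theta_{r,j})_i|\,\delta(k_i).
\end{equation}
These numbers are computed off-line, and \eqref{eq:cc} is replaced by
\begin{equation}\label{eq:tight}
b_r^T\bar x_t+c_r^T\bar u_t\le h_r-\Delta_{r,t},\qquad r=1,\dots,n_r.
\end{equation}

\section{MPC algorithm: formulation and properties}\label{sec:mpc}

\subsection{Cost function and terminal constraint}

Over a horizon of length $N$ the cost is
\begin{equation}\label{eq:cost}
\sum_{j=t}^{t+N-1}|C_z\bar x_j+D_z\bar u_j|^2+|\bar x_{t+N}|_X^2.
\end{equation}
The terminal set $\mathbb X_F$ is a polyhedron such that $A_K\mathbb X_F\subseteq\mathbb X_F$ and
\begin{equation}\label{eq:term}
\beta_r^T\bar x\le h_r-\sup_{t\ge0}\Delta_{r,t}\qquad\text{for all }\bar x\in\mathbb X_F,\ r=1,\dots,n_r.
\end{equation}

\subsection{Statement of the trimmed MPC (T-MPC) problem}

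\textbf{T-MPC problem:} at time $t$, given $\bar x_t$, minimize \eqref{eq:cost} over $\bar u_t,\dots,\bar u_{t+N-1}$ subject to
\begin{itemize}
\item[-] the nominal dynamics in \eqref{eq:law};
\item[-] the constraints \eqref{eq:tight} at times $t,\dots,t+N-1$;
\item[-] the terminal constraint $\bar x_{t+N}\in\mathbb X_F$.
\end{itemize}
The first nominal input is then used in \eqref{eq:law}. To compare this law with others, associate with any causal law the index
\[
\mathcal R=\limsup_{t\to\infty}\ \sup_{\text{admissible noise}}\tn{z_t}.
\]
Define also
\begin{equation}\label{eq:J}
J=\frac1p\tr(XFWF^T)+\tr(SK\Pi K^T),\qquad
J_{\rm lin}=\frac1p\tr(XFWF^T)+\frac1p\tr(SKPK^T).
\end{equation}
These are the optimal average LQG costs for the covariances $(W/p,g^2V)$ and $(W/p,V/p)$, respectively. Finally, let
\[
\Theta_0=D_zS^{-1/2},\qquad\Theta_j=C_KA_K^{j-1}BS^{-1/2}\quad(j\ge1),\qquad\kappa=\sum_{j\ge0}\|\Theta_j\|.
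\]

\begin{theorem}\label{th:mpc}
Let Assumptions~\ref{as:noise} and~\ref{as:fast} hold, and let the T-MPC problem be feasible at $t=0$. Then it is feasible at all times, the closed loop satisfies \eqref{eq:cc} for all $t\ge0$, the nominal state and input tend to zero, and
\[
\mathcal R\le\rho\kappa\sqrt{3J}.
\]
\end{theorem}

\begin{theorem}\label{th:sep}
It holds that $1\le\kappa\le2n+1$. If $p\le0.03$, every causal law satisfies
\[
\mathcal R\ge\frac1\kappa\sqrt{\frac J{17m}},
\]
and every law that is a deterministic affine function of the past outputs satisfies $\mathcal R\ge\sqrt{J_{\rm lin}/3}$.
\end{theorem}

Under their joint assumptions, the two theorems form an approximate separation principle. The LQ gain combined with the trimmed observer is within $8\rho\kappa^2\sqrt m$ of the best nonlinear, time-varying or randomized law. This factor is at most $24(2n+1)^2\sqrt m$, whatever the risk, the weights and the time constants. A suitable choice of $z_t$ gives a similar statement for all the constraints at once.

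\begin{corollary}\label{co:all}
Let Assumption~\ref{as:fast} hold, let $p_r=p\le0.03$ for all $r$, and let the vectors $(b_r,c_r)$ span $\R^{n+m}$. Suppose that, for some $\tau_r>0$, a causal law achieves $\tn{b_r^Tx_t+c_r^Tu_t}\le\tau_r$ from some time on, for all $r$ and all admissible distributions. Then $C_z,D_z$ can be chosen so that
\[
\lim_{t\to\infty}\Delta_{r,t}\le8\rho\kappa^2\sqrt{m(n+m)}\;\tau_r,\qquad r=1,\dots,n_r.
\]
\end{corollary}

Two points deserve attention.
\begin{itemize}
\item[-] Theorem~\ref{th:sep} and Corollary~\ref{co:all} compare laws through the tail norm, which accounts for the size of rare violations. For the violation probability alone, the lower bound proved here is that of Theorem~\ref{th:low}.
\item[-] The nominal state is never reset, which corresponds to Strategy~2 of \cite{FGMS}. As in \cite{HWZ}, measurements may enter the cost. Recursive feasibility and \eqref{eq:cc} hold for any causal choice among the feasible solutions.
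\end{itemize}

\section{Implementation issues}\label{sec:impl}

\subsection{Finite memory}

The T-MPC problem is a quadratic program of the size of a nominal one. The sequences in \eqref{eq:obsa} can be restricted to the last $H$ residuals. The older sensor noise then stays uncorrected, and its contribution to $x_t-\hat x_t$ has covariance at most $P^H=A_L^HP^v(A_L^H)^T$. By \eqref{eq:n1}, the proof of Theorem~\ref{th:obs} applies with
\[
\delta(b)=\sqrt{b^TP^wb/p}+\sqrt{b^TP^Hb/p}+\frac{1+2\varepsilon+2\varepsilon_H}{1-2\varepsilon}\,g\sigma(b),
\]
where $\varepsilon_H^2=\tr(V^{-1}CP^HC^T)/p$. The added terms decay exponentially in $H$.

Each step requires $2(n_y+m)$ evaluations of $M$. The minimizer in \eqref{eq:trim} is either zero or a root of the monotone piecewise quadratic equation $\sum_s\phi'(\zeta_s-\mu)=2g^2$. Sorting its breakpoints gives the root in $O(H\log H)$ operations.

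\subsection{Arbitrary initial covariance}\label{sec:init}

If $P_0\not\preceq P^w$, let $P^w_0=P_0$ and $P^w_{t+1}=A_LP^w_tA_L^T+FWF^T$. The same proof bounds the tail norm of the error by
\[
\delta_t(b)=\sqrt{b^TP_t^wb/p}+g\sigma(b)+2g\Big(\sum_{s<t}|V^{1/2}\Gamma_{t-s}^Tb|^2D_s^2\Big)^{1/2},
\qquad D_t^2=\sum_i\delta_t(\gamma_i)^2.
\]
The recursion for $D_t$ has gain at most $2\varepsilon<1$. Hence $D_t$ is bounded, $\limsup D_t\le2\varepsilon/(1-2\varepsilon)$, and $\limsup\delta_t(b)\le\delta(b)$. Theorem~\ref{th:mpc} remains valid if, in \eqref{eq:Delta}, the sum is taken over $j\le t$ and $\delta(k_i)$ is replaced by $\delta_{t-j}(k_i)$.

\subsection{Need for redundant measurements}

The bound on $\varepsilon$ cannot simply be removed. Take $x^{(1)}_{t+1}=w_t$, $x^{(2)}_{t+1}=x^{(1)}_t$, $y_t=x^{(1)}_t+v_t$ and $W=V=1$. Then $\Pi_{22}\le g^2$.

Now let one of $w_{t-2}$ and $v_{t-1}$ take each of the values $\pm(5p)^{-1/2}$ with probability $5p/2$ and vanish otherwise, and let all other noises vanish. The two choices give the same outputs. With probability $5p$ they give values of $x_t^{(2)}$ that differ by $(5p)^{-1/2}$. Every estimator of $x_t^{(2)}$ therefore needs a margin of at least $(20p)^{-1/2}$.

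\section{Examples}\label{sec:ex}

\subsection{Scalar plant}

Let $x_{t+1}=ax_t+u_t+w_t$ and $y_t=x_t+v_t$, with known initial state.

\paragraph{Unstable case.}
For $a>1$ and $W\to0$ we have $P\to(a^2-1)V$, $\varepsilon^2\to(a^2-1)g^2$ and $\delta(1)\to\rho g\sqrt{(a^2-1)V}$. The whole Cantelli factor is replaced by $\rho g$, and $J_{\rm lin}/J\to1/(pg^2)$. With $a=1.0001$ and $p=10^{-3}$, we get $\rho g\simeq5.4$ against $f(p)\simeq31.6$.

\paragraph{Integrator.}
For $a=1$, equation \eqref{eq:ric} gives $\Pi^2=(g^2+\varepsilon^2)VW/p$, while $P\ge\sqrt{VW}$. Under Assumption~\ref{as:fast}, and for $p\le0.01$, the minimax margin is thus of order
\[
\omega=(g^2VW/p)^{1/4},
\]
whereas affine estimators need at least $(VW)^{1/4}/\sqrt{3p}$. The exponent of $1/p$ drops from $1/2$ to $1/4$.

In this example the order $\omega$ is optimal even if both noises are i.i.d. To see this, put
\[
k_0=g\sqrt{2pV/W},\qquad k=\lceil k_0\rceil,\qquad d^2=\frac{g^2V}{4k},\qquad q=\frac{kW}{d^2}.
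\]
Since $\omega^2\le\Pi\le V/16$, we have $k_0=\sqrt2g^2V/\omega^2>300$. Hence $8p\le q\le8.1p$ and $d/2\ge\omega/5$. Let $v$ be Gaussian, and let $w_t$ equal each of $\pm d$ with probability $q/(2k)$ and vanish otherwise.

The last $k$ disturbances all vanish with probability at least $1-q$. They contain exactly one nonzero value, which is positive, with probability at least $q(1-q)/2$. Let $x_t'$ be $x_t$ minus their sum, suppose that $\tau<d/2$ is a margin, and let $\mathcal A$ be the event that the estimate is within $\tau$ of $x_t'+d$. The conditional probability of $\mathcal A$ is at most $1.1p$ in the first situation and at least $0.72$ in the second. The jump shifts at most $k$ measurements by $d$, so inequality \eqref{eq:shift} below gives $0.72^2\le1.1\,p\,e^{kd^2/V}=1.1\sqrt{8p}$. This is false, and hence $\tau\ge\omega/5$.

\subsection{Double integrator}

Sample a double integrator with period $h$, acceleration noise of intensity $W_c$, and a position sensor of variance $V_c/h$. As $h\to0$ we have $\rho\to1$, and $\Pi$ tends to the solution of the continuous-time Riccati equation:
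\[
\Pi_{11}=\sqrt2\,(W_c/p)^{1/4}(g^2V_c)^{3/4},\qquad\Pi_{22}=\sqrt2\,(W_c/p)^{3/4}(g^2V_c)^{1/4}.
\]
In this limit the minimax margins are of order $p^{-1/8}\log^{3/8}(1/p)$ for the position and $p^{-3/8}\log^{1/8}(1/p)$ for the velocity. Affine estimators need order $p^{-1/2}$ for both. The process noise accounts for $1/4$ of $\Pi_{11}$ and $3/4$ of $\Pi_{22}$. The ratio of $\delta(b)$ to the Kalman--Chebyshev margin $\sqrt{b^TPb/p}$ is therefore as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & ratio & $p=10^{-2}$ & $p=10^{-3}$ & $p=10^{-6}$\\ \hline
position & $\frac{1+\sqrt3}2(pg^2)^{3/8}$ & $0.64$ & $0.30$ & $0.028$\\[2pt]
velocity & $\frac{1+\sqrt3}2(pg^2)^{1/8}$ & $1.06$ & $0.83$ & $0.37$\\ \hline
\end{tabular}
\end{center}
The benefit is confined to small risks. At $p=0.1$, the value used in \cite{FGMS}, $g$ and $f(p)$ are both close to $3$.

\section{Conclusions}\label{sec:con}

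For martingale difference sensor noise and sufficiently fast sampling, the Cantelli factor on the sensor noise is a consequence of using a linear observer. Trimming removes it. The attainable performance is then described by an LQG problem with covariances $W/p$ and $2\log(8/p)V$. The description is accurate within an absolute constant for estimation margins, and within a factor polynomial in the plant dimensions for the closed-loop tail norm.

Three questions remain open: the optimal margins when Assumption~\ref{as:fast} fails, the optimal margins for general plants when the process noise is known to be independent over time, and the best dependence on the dimensions in Theorems~\ref{th:mpc} and~\ref{th:sep}.

\appendix

\section{The trimmed observer}

\subsection{Proof of Lemma~\ref{le:trim}}

The case $\sigma=0$ is trivial. By scaling we take $\sigma=g$, so that $\T_\sigma(\zeta)=M(\zeta)-M(-\zeta)$. Write $\ell=g^2/2=\log(8/p)>2$.

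\medskip\noindent\textbf{Part I.}
Let $\mu^*$ attain the minimum in \eqref{eq:trim}, and put $\alpha_s=\phi'(\zeta_s-\mu^*)\in[0,1]$. Optimality gives $(4\ell-\sum_s\alpha_s)(\mu-\mu^*)\ge0$ for all $\mu\ge0$. In particular $\sum_s\alpha_s\le4\ell$. Convexity of $\phi$ then yields
\[
M(\zeta')\ge M(\zeta)+\alpha^T(\zeta'-\zeta).
\]
Using $\mu^*$ as a candidate for $\zeta'$ gives the reverse inequality up to $O(|\zeta'-\zeta|^2)$. Thus $M$ is differentiable with gradient $\alpha$.

This gradient has squared norm at most $4\ell$ and vanishes where $\zeta_s\le0$. The gradients of $M(\zeta)$ and $M(-\zeta)$ therefore have disjoint supports, and $|\nabla\T_\sigma|^2\le8\ell=4g^2$.

\medskip\noindent\textbf{Part II.}
Put $\psi(a)=a-\phi(a)+\phi(-a)$ and $Y_\mu=\sum_s\phi'(\zeta_s-\mu)$. Since $Y_\mu$ is nonincreasing in $\mu$,
\[
Q(\zeta):=\sum_s\phi(\zeta_s)-M(\zeta)=\int_0^\infty(Y_\mu-4\ell)_+\,d\mu.
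\]
The variable to be bounded is $U+Q(\zeta)-Q(-\zeta)$, where $U=G+\sum_s\psi(\zeta_s)$.

We first bound $U$, following \cite{Catoni,CG}. The derivative of $\log(1+a+a^2/2)-\psi(a)$ is
\[
\frac{a^3(2+a)}{4(1+a+a^2/2)}\quad\text{for }|a|\le\sqrt2,\qquad\frac{1+a}{1+a+a^2/2}\quad\text{otherwise}.
\]
It has the sign of $a$, so $e^{\psi(a)}\le1+a+a^2/2$. As $\psi$ is odd, successive conditioning gives $\E e^{\pm U}\le e^{\ell}$. Hence $\Pp\{|U|>y\}\le p\,e^{y_0-y}$, with $y_0=2\ell-\log4$. For any event $\mathcal A$ of probability at least $p$,
\[
\E\{U^2\mid\mathcal A\}\le\int_0^\infty2y\min\{1,e^{y_0-y}\}\,dy=(y_0+1)^2+1.
\]
Since $y_0+1>3.6$, it follows that
\begin{equation}\label{eq:U}
\tn U\le y_0+1+\frac1{7.2}\le2\ell-0.24.
\end{equation}

Next fix $\mu\ge0$ and put $\lambda=1+\mu/\sqrt2$. For all real $a$,
\[
0\le\phi'(a-\mu)\le\min\{1,a^2/(2\lambda^2)\}.
\]
Thus $Y_\mu$ is a sum of terms in $[0,1]$ whose conditional means are bounded by constants with sum at most $\ell/\lambda^2$. Take $\vartheta=\log(4\lambda^2)>1$. From $e^{\vartheta y}\le1+e^\vartheta y$ on $[0,1]$ we get $\E e^{\vartheta Y_\mu}\le e^{4\ell}$. From $y_+^2\le e^{\vartheta y}$ and $(e/4)^4\le e^{-1}$ we get
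\[
\E(Y_\mu-4\ell)_+^2\le(e/4)^{4\ell}\lambda^{-8\ell}\le\frac p8\,\lambda^{-8\ell}.
\]
By \eqref{eq:n1} and Minkowski's integral inequality,
\[
\tn{Q(\zeta)}\le\frac1{\sqrt8}\int_0^\infty(1+\mu/\sqrt2)^{-4\ell}d\mu=\frac1{2(4\ell-1)}\le\frac1{14}.
\]
The same holds for $Q(-\zeta)$. Together with \eqref{eq:U}, the tail norm is at most $2\ell=g\sigma$. \qed

\subsection{Proof of Theorem~\ref{th:obs}}

Rescale the output so that $V=I$. We have
\[
x_t-\hat x_t=e_t-\sum_{s<t}\Gamma_{t-s}v_s,\qquad e_0=x_0-\hat x_0,\quad e_{t+1}=A_Le_t+Fw_t.
\]
Assumption~\ref{as:noise} and $P_0\preceq P^w$ give $\E e_te_t^T\preceq P^w$. Let $d_t$ be the vector of errors $\gamma_i^Tx_t-\hat s_t(\gamma_i)$, so that $\eta_t=v_t+d_t$. For fixed $b$ and $t$, put $\zeta_s=b^T\Gamma_{t-s}v_s$ and $\zeta_s'=b^T\Gamma_{t-s}\eta_s$ for $s<t$. Then
\begin{equation}\label{eq:split}
b^Tx_t-\hat s_t(b)=b^Te_t-\Big[\sum_s\zeta_s-\T_{\sigma(b)}(\zeta)\Big]+\Big[\T_{\sigma(b)}(\zeta')-\T_{\sigma(b)}(\zeta)\Big].
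\end{equation}
The first term has tail norm at most $\sqrt{b^TP^wb/p}$ by \eqref{eq:n1}. Since $\sum_{k\ge1}|\Gamma_k^Tb|^2=\sigma(b)^2$, Lemma~\ref{le:trim}-II bounds the tail norm of the second by $g\sigma(b)$. By Lemma~\ref{le:trim}-I, the third is bounded on every sample path by
\[
2g\Big(\sum_{s<t}|\Gamma_{t-s}^Tb|^2|d_s|^2\Big)^{1/2}.
\]

Let $D=2\varepsilon/(1-2\varepsilon)$, so that $1+2D=\rho$. Suppose that $\tn{d_s}\le D$ for all $s<t$, which is vacuous at $t=0$. By \eqref{eq:n2}, the third term has tail norm at most $2gD\sigma(b)$. This proves the first inequality in \eqref{eq:delta} at time $t$. Apply it with $b=\gamma_i$, and use \eqref{eq:n2} and the triangle inequality in $\R^{n_y}$:
\[
\tn{d_t}\le\sqrt{\tr(CP^wC^T)/p}+\rho g\sqrt{\tr(CP^vC^T)}\le(1+\rho)\varepsilon=D.
\]
This closes the induction. The last inequality in \eqref{eq:delta} follows from $\Pi=P^w/p+g^2P^v$, and the remaining claims from \eqref{eq:n1}. \qed

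\subsection{Proof of Theorem~\ref{th:low}}\label{app:low}

Again let $V=I$, and take $x_0=\hat x_0$. Denote by $\Pi_t$ and $P_t$ the Riccati iterates started at zero; they converge to $\Pi$ and $P$ \cite{AM}.

Fix $t$. Write $w_s=W^{1/2}\xi_s$ for $s<t$, and take $w_s=0$ for $s\ge t$. Subtract from the plant its noise-free copy driven by the same inputs. The outputs before $t$ become $\mathcal G\xi+v$, and $b^Tx_t$ becomes $a^T\xi$, for a fixed matrix $\mathcal G$ and a fixed vector $a$. By induction over time, the original inputs and outputs are functions of $\mathcal G\xi+v$ and of the seed. A causal estimator of $b^Tx_t$ is therefore an estimator of $a^T\xi$ from these data. Moreover,
\[
\omega_t^2:=b^T\Pi_tb=a^T(pI+g^{-2}\mathcal G^T\mathcal G)^{-1}a,
\]
because both sides are the conditional variance of $a^T\xi$ for independent Gaussian $\xi$ and $v$ with covariances $I/p$ and $g^2I$. Hence there is $\xi^*$ with
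\[
a^T\xi^*=\omega_t,\qquad p|\xi^*|^2+g^{-2}|\mathcal G\xi^*|^2\le1.
\]

\noindent\textbf{General estimators.}
We use a two-point argument, in the spirit of \cite{Donoho}. Let $v$ be i.i.d.\ standard Gaussian and independent of $\xi$, and consider two distributions of $\xi$:
\begin{itemize}
\item[(0)] $\xi=0$;
\item[(1)] $\xi=\xi^*/2$ with probability $4p/(1+4p)$, and $\xi=-2p\,\xi^*$ otherwise.
\end{itemize}
The second has zero mean and covariance $p\,\xi^*\xi^{*T}\preceq I$, so both are admissible. Suppose that the error exceeds $\tau<\omega_t/4$ with probability at most $p$ under both.

Let $\Pp_0$ and $\Pp_1$ be the laws of the data given $\xi=0$ and $\xi=\xi^*/2$. Let $\mathcal A$ be the event that the estimate is within $\tau$ of $\omega_t/2$. Then $\Pp_0\{\mathcal A\}\le p$ and $\Pp_1\{\mathcal A\}\ge3/4-p$. If two laws differ by a shift $\mathbf d$ of a standard Gaussian vector, the Cauchy--Schwarz inequality applied to their likelihood ratio gives
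\begin{equation}\label{eq:shift}
\Pp_1\{\mathcal A\}^2\le\Pp_0\{\mathcal A\}\,e^{|\mathbf d|^2}.
\end{equation}
Here $|\mathbf d|^2=|\mathcal G\xi^*|^2/4\le g^2/4$, so $(3/4-p)^2\le\sqrt{8p}$. This fails for $p\le0.03$. Thus $\tau\ge\omega_t/4$, and we let $t\to\infty$.

\medskip\noindent\textbf{Affine estimators.}
Consider any vector $Z=Z_0+\sum_ia_i\chi_i$, where $Z_0$ is constant and the $\chi_i$ are the scalar components of $(\xi,v)$. Put $R^2=\sum_i|a_i|^2/(3p)$, and assume $R>0$. Take the $\chi_i$ independent, with $\chi_i$ equal to each of $\pm R/|a_i|$ with probability $|a_i|^2/(2R^2)$, and zero otherwise. This noise is admissible.

With probability at least $\frac32p(1-3p)>p$, exactly one $\chi_i$ is nonzero and $Z_0^Ta_i\chi_i\ge0$. Therefore
\begin{equation}\label{eq:jump}
\Pp\{|Z|\ge R\}>p.
\end{equation}
For the error of an affine estimator, optimality of the Kalman filter gives $\sum_i|a_i|^2\ge b^TP_tb$. The claim follows as $t\to\infty$. \qed

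\subsection{Proof of Corollary~\ref{co:gauss}}

Now $P=P^w+P^v$. Apply Lemma~\ref{le:trim}-II with $G=-b^Te_t$ to the first two terms of \eqref{eq:split} together. Their tail norm is at most $g\sqrt{b^TPb}$. Under the induction hypothesis, that of the third is at most $2gD\sqrt{b^TPb}$. The induction closes because $\rho\varepsilon\le D$.

For the lower bound, take independent Gaussian noises with covariances $W$ and $V$. Given the data, $b^Tx_t$ is Gaussian with variance $b^TP_tb$. No interval of half-length below $\mathcal N^{-1}(1-p/2)\sqrt{b^TP_tb}$ has conditional probability $1-p$. Finally, $\mathcal N^{-1}(1-p/2)\sim\sqrt{2\log(1/p)}$ as $p\to0$. \qed

\section{The closed loop}

Write $J=J_1+J_2$ for the two terms of $J$ in \eqref{eq:J}.

\subsection{Proof of Theorem~\ref{th:sep}}

For an arbitrary law put $\nu_t=S^{1/2}(u_t+Kx_t)$ and $x_t^+=x_{t+1}-Fw_t$. Then $z_t=C_Kx_t+D_zS^{-1/2}\nu_t$ and $x_t^+=A_Kx_t+BS^{-1/2}\nu_t$. From \eqref{eq:lq},
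\begin{gather}
|z_t|^2+|x_t^+|_X^2=|x_t|_X^2+|\nu_t|^2,\label{eq:energy}\\
S^{1/2}\nu_t=D_z^Tz_t+B^TXx_t^+,\qquad Xx_t=C_K^Tz_t+A_K^TXx_t^+.\label{eq:adj}
\end{gather}

\noindent\textbf{Bounds on $\kappa$.}
By \eqref{eq:energy} and stability of $A_K$, convolution with $(\Theta_j)$ is an isometry of $\ell^2$. Hence $\kappa\ge1$ and $\|\Theta_0\|\le1$. The upper bound is the Hankel argument of Boyd and Doyle \cite{BD}. Every finite section of $(\Theta_{i+j+1})_{i,j\ge0}$ has rank at most $n$ and norm at most one, so its nuclear norm is at most $n$. The norms of the blocks along any block diagonal sum to at most the nuclear norm. The main diagonal and the next one contain all the $\Theta_j$ with $j\ge1$, whence $\kappa\le2n+1$.

\medskip
Assume now that $\mathcal R<\tau<\infty$. There is $t_0$ such that $\tn{z_t}\le\tau$ for all $t\ge t_0$ and all admissible distributions. Since $[C_z\ D_z]$ has full column rank, $\tn{x_t}$ and $\tn{u_t}$ are bounded for $t\ge t_0$ as well. We take $x_0=\hat x_0$ throughout.

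\medskip\noindent\textbf{The term $J_1$.}
On an event $\mathcal A$ of probability $p$, let $w$ be i.i.d.\ Gaussian with covariance $W/p$. Off $\mathcal A$ let $w=0$. Let $v$ be an independent Gaussian white noise with covariance $V$. This distribution is admissible.

Given $\mathcal A$, $w_t$ is independent of $(x_t,u_t)$, so \eqref{eq:energy} gives
\[
\E\{|z_t|^2+|x_{t+1}|_X^2-|x_t|_X^2\mid\mathcal A\}=J_1+\E\{|\nu_t|^2\mid\mathcal A\}.
\]
Averaging over $t\ge t_0$ yields $J_1\le\tau^2$.

\medskip\noindent\textbf{The term $J_2$.}
We show that a good controller must be a good estimator of $Kx_t$. Fix $t\ge t_0$ and a unit vector $e\in\R^m$, and put $b=K^TS^{1/2}e$. Consider the distributions (0) and (1) of Appendix~\ref{app:low} for this $b$ and $t$. Under both, $w_s=0$ for $s\ge t$. Iterating \eqref{eq:adj} gives
\[
\nu_t=\sum_{j=0}^k\Theta_j^Tz_{t+j}+S^{-1/2}B^T(A_K^T)^kXx_{t+k+1}.
\]
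The last term tends to zero in tail norm as $k\to\infty$, so $\tn{\nu_t}\le\kappa\tau$.

Now $e^T\nu_t$ is the error of the causal estimate $-e^TS^{1/2}u_t$ of $b^Tx_t$. By \eqref{eq:n1}, it exceeds $\kappa\tau$ in absolute value with probability at most $p$ under both distributions. Appendix~\ref{app:low} therefore gives $b^T\Pi_tb\le16\kappa^2\tau^2$. Letting $t\to\infty$ and summing over an orthonormal basis, we get $J_2\le16m\kappa^2\tau^2$. Thus $J\le17m\kappa^2\tau^2$, and we let $\tau\downarrow\mathcal R$.

\medskip\noindent\textbf{Affine laws.}
Take independent Gaussian noises with covariances $W$ and $V$, and apply \eqref{eq:energy} to the centered variables. The total variance of $\nu_t$ is at least $\tr(SKP_tK^T)$. Averaging over time shows that the total variance of $z_t$ has upper limit at least $pJ_{\rm lin}$. Since $z_t$ is affine in the noises, \eqref{eq:jump} gives $\mathcal R^2\ge J_{\rm lin}/3$. \qed

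\subsection{Proof of Theorem~\ref{th:mpc}}

Shift a feasible sequence and append $-K\bar x_{t+N}$. By \eqref{eq:term} and invariance of $\mathbb X_F$, the result is feasible at $t+1$. By \eqref{eq:lq}, the optimal cost decreases by at least $|\bar z_t|^2$, where $\bar z_t=C_z\bar x_t+D_z\bar u_t$. Hence $\bar z_t\to0$ and $(\bar x_t,\bar u_t)\to0$. These sequences do not depend on the noise.

Let $\tilde x_t^w$ solve \eqref{eq:dev} with $\nu=0$ and $\tilde x_0^w=x_0-\hat x_0$. It has zero mean and covariance at most $\Sigma_t$. With $\nu_t$ as in \eqref{eq:dev},
\[
Z:=b_r^T\tilde x_t+c_r^T\tilde u_t=\beta_r^T\tilde x_t^w+\sum_{j=0}^t\theta_{r,j}^T\nu_{t-j}.
\]
Suppose that $\mathcal A=\{Z>\Delta_{r,t}\}$ has probability $\pi>p_r$. The Cauchy--Schwarz inequality, applied to the covariance of $\beta_r^T\tilde x_t^w$ with the indicator of $\mathcal A$, gives
\[
\E\{\beta_r^T\tilde x_t^w\mid\mathcal A\}\le f(\pi)\sqrt{\beta_r^T\Sigma_t\beta_r}\le f(p_r)\sqrt{\beta_r^T\Sigma_t\beta_r}.
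\]
Theorem~\ref{th:obs} gives $\E\{|(\nu_s)_i|\mid\mathcal A\}\le\delta(k_i)$ for every $s$. Hence $\E\{Z\mid\mathcal A\}\le\Delta_{r,t}$, which contradicts the definition of $\mathcal A$. Together with \eqref{eq:tight}, this proves \eqref{eq:cc}.

Finally,
\[
z_t=\bar z_t+C_K\tilde x_t^w+\sum_{j=0}^t\Theta_j\nu_{t-j}.
\]
We have $\tn{C_K\tilde x_t^w}^2\le\tr(C_K\Sigma_tC_K^T)/p\to J_1$. By \eqref{eq:n2} and \eqref{eq:delta}, $\tn{\nu_s}^2\le\sum_i\delta(k_i)^2\le2\rho^2J_2$. Since $\rho\kappa\ge1$,
\begin{equation}\label{eq:fin}
\mathcal R\le\sqrt{J_1}+\rho\kappa\sqrt{2J_2}\le\rho\kappa\sqrt{3J}.
\end{equation}
\qed

\subsection{Proof of Corollary~\ref{co:all}}

Put $a_r=(b_r,c_r)/\tau_r$. By the Kiefer--Wolfowitz theorem \cite{KW}, there are probability weights $\lambda_r$ such that $\Lambda=\sum_r\lambda_ra_ra_r^T\succ0$ and $a_r^T\Lambda^{-1}a_r\le n+m$ for all $r$. Choose $[C_z\ D_z]=\Lambda^{1/2}$. By \eqref{eq:n2} the given law has $\mathcal R\le1$, so Theorem~\ref{th:sep} gives $J\le17m\kappa^2$.

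Moreover, $b_r^Tx+c_r^Tu=e_r^Tz$ for a vector $e_r$ with $|e_r|\le\sqrt{n+m}\,\tau_r$. Thus $\beta_r=C_K^Te_r$ and $\theta_{r,j}=\Theta_j^Te_r$. From \eqref{eq:Delta} and the Cauchy--Schwarz inequality,
\[
\lim_{t\to\infty}\Delta_{r,t}\le|e_r|\big(\sqrt{J_1}+\rho\kappa\sqrt{2J_2}\big).
\]
The claim follows from the last inequality in \eqref{eq:fin} and $\sqrt{51}<8$. \qed

\end{document}
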